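\documentclass[preprint,11pt,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kp}{k_{\mathrm p}}
\newcommand{\kd}{k_{\mathrm d}}
\newcommand{\td}{\tau_{\mathrm d}}
\newcommand{\Hr}{H_{\mathrm r}}
\newcommand{\Hw}{H_{\mathrm w}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}
\begin{frontmatter}

\title{Rare Collisions in Nominally String-Stable Linear Platoons:
Polynomial-Time Simulation with Guaranteed Relative Error
Below the Worst-Case Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
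Packet losses during sudden braking can cause collisions in a vehicle
platoon. Such collisions may be very rare, and Monte Carlo simulation needs
about $1/P$ runs to observe an event of probability $P$. In this paper, we
give a simulation method with a guaranteed relative error and polynomial
cost. We consider the linear constant-time-gap model of Chen and Cetinkaya
with $n$ identical vehicles, fixed parameters, and independent packet losses.
We assume that the platoon is string stable when no packet is lost;
polynomial growth along the string is enough. Let $W_n$ be the standstill
distance needed to survive every loss pattern, and fix $\eta>0$. For
standstill distances below $e^{-\eta n}W_n$, our randomized algorithm computes
the probability of a collision at any time, with relative error $\delta$ and
distance tolerance $\alpha$, in time polynomial in $n$, $1/\delta$,
$\log(1/\alpha)$, and the input length. This range can contain probabilities
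that are exponentially small in $n$. The algorithm follows both outcomes of
every transmission and thins the resulting states by means of barycentric
spanners. For any linear system with independent losses, its cost is governed
by the ratio of the probability of a much smaller excursion to that of a
failure. The main step is to prove that this ratio is polynomial for platoons
under the conditions above.
\end{abstract}

\begin{keyword}
Vehicle Platoons \sep Networked Control \sep Packet Losses \sep
Rare Events \sep Simulation
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The vehicles in a platoon can drive at short distances because each of them
learns the desired acceleration of the vehicles ahead over a wireless channel.
When a packet is lost, a follower acts on an outdated value. Further losses
can amplify the resulting error as it travels backward. A controller that is
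string stable under reliable communication may therefore still allow a
collision after a sudden brake.

Chen and Cetinkaya \cite{chen} studied this situation by simulation. For one
given loss pattern, their method finds the minimum inter-vehicle distance
within a prescribed tolerance $\alpha$. To compare two controllers under
random losses, they ran 10000 simulations for each, which took about 30 hours
for ten vehicles. They found that a controller with ample distance in a
typical run still collides in rare runs. The quantity that decides safety is
thus the \emph{probability} of a collision. A guarantee for each run says
nothing about the relative error of this probability, and the number of runs
needed by direct sampling can grow exponentially with the number of vehicles.

In this paper, we provide a guarantee for the probability itself. Our main
contributions are as follows.

First, we propose an unbiased simulation method for arbitrary linear systems
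with independent packet losses (Theorem~\ref{thm:general}). Suppose that the
state has dimension $d$ and that a failure requires an output of size $r$. The
cost of the method depends on the failure probability $P$ only through the
ratio $Q/P$, where $Q$ is the probability that some output reaches size
$r/(2d)$. The user does not supply an importance function or a change of
measure.

Second, we bound this ratio for platoons (Theorem~\ref{thm:ratio}). We
consider $n$ identical linear vehicles with the Constant Time Gap policy and
any of the communication topologies of \cite{chen}. We assume that
disturbances grow at most polynomially along the string when no packet is
lost. Let $W_n$ be the least standstill distance that is safe for all loss
patterns. For each fixed $\eta>0$ and all standstill distances
$r\le e^{-\eta n}W_n$, we show that a collision is only polynomially less
likely than an excursion, of either sign, that is polynomially smaller.

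Finally, under the same conditions, we obtain a fully polynomial randomized
approximation scheme for the collision probability (Theorem~\ref{thm:main}).
It covers continuous time and the whole infinite horizon, and its cost is
polynomial in the number of digits of the distance tolerance.

No collision is possible for $r\ge W_n$. On the exponential scale, our range
therefore leaves out only an arbitrarily thin layer next to the worst case. We
do not treat that layer. The vehicle, controller, and channel parameters are
held fixed, and the degree of the polynomial depends on them and on $\eta$.
The rarity that we address comes from a standstill distance that is large
compared with the disturbance.

The paper is organized as follows. Section~\ref{sec:work} discusses earlier
work, and Section~\ref{sec:model} describes the model. We present the
simulation method in Section~\ref{sec:method} and analyze the effect of packet
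losses in Section~\ref{sec:amplification}. The main theorem is proved in
Section~\ref{sec:main}. In Section~\ref{sec:example}, we check its assumption
for a highway scenario of \cite{chen}. Section~\ref{sec:conclusion} concludes
the paper.

\textbf{Notation:} We write $\PP$ and $\EE$ for probability and expectation,
$\|\cdot\|_\infty$ for the supremum over time, and $\jj$ for the imaginary
unit. The letters $C$ and $c$ denote positive constants that may change from
line to line. They depend only on the fixed model parameters and on the
constants fixed in the statement at hand. Since $n\ge2$, constant factors are
absorbed into $n^C$.

\section{Relevant Work and Research Gap}
\label{sec:work}

\subsection{Platoons with Lossy Communication}

The controller considered in \cite{chen} is that of \cite{dolk}. For random
losses, mean-square stability was characterized in \cite{gordon}, and string
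stability of the mean or in expectation was studied in \cite{acciani,maass}.
These works concern low-order moments. The authors of \cite{giordano} designed
a controller with worst-case bounds on the spacing error under prescribed
network conditions. Explicit collision risks were obtained in
\cite{somarakis,pandey} for additive Gaussian disturbances, under which the
distances are Gaussian. Packet losses act multiplicatively, so those formulas
do not apply here.

\subsection{Rare-Event Simulation}

Importance sampling is widely used to evaluate automated vehicles; see
\cite{dietrich,warner} for recent examples. Proofs of efficiency usually need
detailed knowledge of how the rare event occurs. The estimators of
\cite{blanchet,collamore} for scalar stochastic recursions use an explicit
exponential change of measure, and the splitting methods of \cite{dean} use a
subsolution of a Hamilton--Jacobi equation. Tails of sums of independent
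variables admit a polynomial-time approximation scheme \cite{lishi}. Gridding
the state space gives guaranteed errors for general systems \cite{abate}, at a
cost that is exponential in the dimension.

Our method combines several known ideas. Unbiased deletion of weighted samples
is the classical Russian roulette that accompanies splitting \cite{kahn}.
Enumerating all successors before thinning is used in \cite{fearnhead}.
Barycentric spanners are due to Awerbuch and Kleinberg \cite{awerbuch}.
Repeatedly peeling off small representative subsets appears in \cite{agarwal},
and keeping such subsets while sampling the rest is used for graph
sparsification in \cite{koutis}. Restarting a process at a high peak, as in
our Lemma~\ref{lem:glue}, is a familiar step for directed polymers
\cite{junk}. There all weights are positive, whereas the signals in a platoon
can cancel.

To the best of our knowledge, no earlier method approximates the collision
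probability of a lossy platoon with a guaranteed relative error in time
polynomial in the number of vehicles.

\section{Vehicle Platoon Dynamics}
\label{sec:model}

\subsection{Vehicles, braking, and packet losses}

We use the model of \cite{chen}. Vehicle $0$ is a virtual reference. The
position, velocity, acceleration, and desired acceleration of vehicle $i$
satisfy
\begin{align}
&\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \td\dot a_i=-a_i+u_i,
&& i\ge0,\label{eq:vehicle}\\
&h\dot u_i=-u_i+\kp e_i+\kd\dot e_i+f_i, && i\ge1.\label{eq:control}
\end{align}
Here $d_i=p_{i-1}-p_i-L_{\mathrm v}$ is the inter-vehicle distance,
$L_{\mathrm v}$ is the vehicle length, and $e_i=d_i-r-hv_i$ is the spacing
error for standstill distance $r$ and time gap $h$. We assume $\td,h,\kp>0$
and $\kd>\td\kp$. Initially, $a_i(0)=0$ and all velocities are equal. For
$i\ge1$, we have $u_i(0)=0$ and the errors $e_i(0)$ have a common value.

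The braking command $u_0$ is constant on each communication interval
$[kT,(k+1)T)$ and satisfies $|u_0(t)|\le Ce^{-ct}$. Its $k$th value can be
computed to $b$ digits in time polynomial in $k$ and $b$. The time-discretized
braking model of \cite{chen} has these properties.

The feedforward terms are $f_1=u_0$ and
\begin{equation}
f_i=\beta_{\mathrm L,i}\,\hat u_1
+\sum_{m=1}^{\min\{\bar m,\,i-2\}}\beta_m\hat u_{i-m},\qquad i\ge2,
\label{eq:topology}
\end{equation}
where $\bar m$ is fixed and $\beta_{\mathrm L,i}$ is constant for
$i\ge\bar m+2$. This includes the Predecessor-Following topology
$f_i=\hat u_{i-1}$, as well as the topologies of \cite{chen} that use the
leader and several predecessors.

By \emph{packet} $z=(i,k)$ we mean the transmission of vehicle $i\ge1$ at time
$kT$, and we say that it belongs to \emph{link} $i$. The loss indicators
$l_z\in\{0,1\}$ are independent, with $\PP[l_z=1]=p\in(0,1)$. The held value
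$\hat u_i$ starts at zero. It is reset to $u_i(kT)$ at time $kT$ if
$l_{(i,k)}=0$, and otherwise it does not change. We set
$\varpi\triangleq\min\{p,1-p\}$.

All parameters other than $n$ and $r$ are fixed rational numbers. No vehicle
is influenced by those behind it, so we regard an $n$-vehicle platoon as the
head of an infinite one.

\subsection{Collision probability}

The signals $y_i\triangleq d_i-r=hv_i+e_i$ do not depend on $r$. Define
\begin{equation}
D_n\triangleq\max_{2\le i\le n}\ \sup_{t\ge0}\,(-y_i(t)),\qquad
P_n(r)\triangleq\PP[D_n>r].
\label{eq:Pn}
\end{equation}
The minimum inter-vehicle distance over the whole maneuver is $r-D_n$, so
$P_n(r)$ is the collision probability. Let $W_n$ be the supremum of $D_n$ over
all loss patterns. A collision is determined by finitely many packets, and
hence $P_n(r)>0$ if and only if $r<W_n$.

An \emph{impulse} at packet $(m,k)$ is the addition of $1$ to $\hat u_m$ just
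after the transmission attempt at time $kT$. We need the following weak form
of string stability.

\begin{assumption}\label{as:nominal}
When every packet is delivered, $\|u_i\|_\infty\le Ci^C$ for all $i\ge1$, and
an impulse on any link $m$ changes $u_{m+j}$ by at most $C(1+j)^C$ at all
times, for all $j\ge0$.
\end{assumption}

Notice that no string stability is assumed in the presence of losses.
Section~\ref{sec:example} gives a frequency-domain test for
Assumption~\ref{as:nominal}.

\section{Branching Simulation Approach}
\label{sec:method}

\subsection{Proposed simulation approach}

In this section, we consider a general linear system
\begin{equation}
x_s=A_s(l_s)\,x_{s-1}\in\mathbb R^d,\qquad s=1,\ldots,S.
\label{eq:general}
\end{equation}
The initial state $x_0$ is given. The bits $l_s$ are independent, and each
takes both of its values with probability at least $\varpi$. For each $s$, we
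are given a seminorm $\|\cdot\|_s$ and a failure set
$\mathcal U_s\subseteq\{x:\|x\|_s>r\}$, where $r>0$. Let
\[
P\triangleq\PP[x_s\in\mathcal U_s\text{ for some }s],\qquad
Q\triangleq\PP[\|x_s\|_s>r/(2d)\text{ for some }s].
\]
Over a finite horizon, every platoon model of \cite{chen} with random losses
has this form, with one step per packet. This includes the Constant Distance
Gap policy and nonidentical vehicles.

A \emph{spanner} of a finite family of nonzero vectors in $\mathbb R^d$ is a
subfamily of at most $d$ vectors, of which every vector in the family is a
linear combination with coefficients in $[-2,2]$. A spanner can be found as
follows \cite{awerbuch}. Start from any basis contained in the family. While
some vector has a coefficient of modulus greater than $2$, exchange it with
the corresponding basis vector. Each exchange more than doubles the volume
spanned by the basis, so for rational vectors the procedure takes polynomial
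time.

Set $J\triangleq\lfloor S\log_2(1/\varpi)\rfloor+1$.

\begin{algo}\label{alg}
Given $N\in\mathbb N$, keep a list of pairs $(x,\omega)$ of a state and a
weight. Start with the single pair $(x_0,1)$ and with $\hat P=0$. For
$s=1,\ldots,S$, do the following.
\begin{enumerate}[label=\arabic*.]
\item Replace each $(x,\omega)$ by the two pairs
$(A_s(l)x,\ \omega\,\PP[l_s=l])$, $l\in\{0,1\}$.
\item Remove the pairs with $x\in\mathcal U_s$ and add their weights to
$\hat P$. Discard the pairs with $x=0$.
\item For $j=J-1,J-2,\ldots,0$, visit the class of pairs with
$\omega\in(2^{-j-1},2^{-j}]$. Repeat $N$ times: find a spanner of the states
of the class not yet protected in this visit, and protect its members. For
each remaining pair of the class, toss a fair coin, and either delete the pair
or double its weight.
\end{enumerate}
Return $\hat P$.
\end{algo}

\subsection{Guaranteed error bound}

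\begin{theorem}\label{thm:general}
Algorithm~\ref{alg} satisfies $\EE\hat P=P$. Suppose that $P>0$,
$\delta\in(0,1)$, and
\begin{equation}
N\ge\frac{400\,SJ}{\delta^2}\,\frac QP.\label{eq:N}
\end{equation}
Then, with probability at least $4/5$, we have $|\hat P-P|\le\delta P$ and the
list never contains more than $2(NdJ+20)$ pairs.
\end{theorem}

\begin{proof}
Given $x_s=x$, let $P_s(x)$ be the probability that
$x_{s'}\in\mathcal U_{s'}$ for some $s'>s$. Let $Q_s(x)$ be the probability
that $\|x_{s'}\|_{s'}>r/(2d)$ for some $s'>s$. With sums over the current
list, define
\[
\Pi\triangleq\hat P+\sum\omega P_s(x),\qquad
\Theta\triangleq\sum\omega Q_s(x).
\]
Steps 1 and 2 together leave $\Pi$ unchanged and do not increase $\Theta$ or
the total weight. A coin toss preserves the conditional means of all three.
Hence $\Pi$ is a martingale that starts at $P$ and ends at $\hat P$, which
gives $\EE\hat P=P$. Moreover, $\Theta$ and the total weight are nonnegative
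supermartingales that start at $Q$ and $1$.

Consider a toss for a pair $(x,\omega)$ in step $s$, and any one of the $N$
spanners protected in the same visit. The state $x$ is a combination of its at
most $d$ members with coefficients in $[-2,2]$. Suppose that some values of
the future bits take $x$ into $\mathcal U_{s'}$. By linearity, the same values
take at least one member of the spanner to a state with
$\|\cdot\|_{s'}>r/(2d)$. Therefore, the sum of $Q_s$ over the spanner is at
least $P_s(x)$. The spanners are disjoint and their weights exceed $\omega/2$,
so
\begin{equation}
\omega P_s(x)\le 2\Theta/N.\label{eq:key}
\end{equation}

Freeze $\Pi$ when $\Theta$ first exceeds $20Q$. By the maximal inequality,
this happens with probability at most $1/20$. A toss changes $\Pi$ by
$\pm\omega P_s(x)$. Before freezing, its conditional variance is at most
$(40Q/N)\,\omega P_s(x)$ by \eqref{eq:key}. The sum of $\omega P_s(x)$ over
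the tosses of one visit is at most the value of $\Pi$ at the start of that
visit, whose mean is $P$. There are $SJ$ visits. The frozen martingale thus
has variance at most $40SJQP/N\le\delta^2P^2/10$. By Chebyshev's inequality,
$|\hat P-P|>\delta P$ has probability at most $1/20+1/10$.

Finally, all weights are at least $\varpi^S>2^{-J}$. After step 3, each of the
$J$ classes contains at most $Nd$ pairs. With probability at least $19/20$,
the total weight never exceeds $20$, and then at most $20$ pairs have weight
above $1$. Step 1 doubles the size of the list. This completes the proof.
\end{proof}

For two-sided failures, the ratio in \eqref{eq:N} can be bounded for most
thresholds without any information about the dynamics.

\begin{corollary}\label{cor:most}
Let $\mathcal U_s=\{x:\|x\|_s>r\}$, and write $P=P(r)$. Suppose that
$P(r_1)\ge(r_0/r_1)^q$ for some $0<r_0<r_1$ and $q>0$. Then, for every
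$\epsilon\in(0,1)$, we have $Q/P\le(2d)^{q/\epsilon}$ for all $r\in[r_0,r_1]$
outside a set that occupies at most a fraction $\epsilon$ of this interval on
the logarithmic scale.
\end{corollary}

\begin{proof}
The function $\psi(t)=-\log P(e^t)$ is nonnegative and nondecreasing. With
$\lambda=\log(2d)$ and $r=e^t$, we have $\log(Q/P)=\psi(t)-\psi(t-\lambda)$.
The integral of this difference over $[\log r_0,\log r_1]$ is at most
$\lambda\psi(\log r_1)\le\lambda q\log(r_1/r_0)$. The result follows from
Markov's inequality.
\end{proof}

\begin{remark}
A polynomial bound for a prescribed one-sided failure must use the structure
of the system. Indeed, let $\sigma=\sum_sc_sl_s$ with integers $c_s$. The
vector $(1,\sigma,\sigma^2)$ evolves as in \eqref{eq:general}. For an integer
$b$, the linear output $1-(\sigma-b)^2$ exceeds $1/2$ only if $\sigma=b$.
Deciding whether $P>0$ for general systems thus contains the NP-hard
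subset-sum problem.
\end{remark}

\section{Amplification of Disturbances Under Packet Losses}
\label{sec:amplification}

Our goal in this section is to bound $Q/P$ for the platoon. We suppose
throughout that Assumption~\ref{as:nominal} holds.

The argument has two parts. A disturbance that ends well below the worst case
must cross some stretch of $O(\log n)$ links with less than the best possible
gain. Replacing this stretch by a better one increases the disturbance by a
polynomial factor at a polynomial cost in probability
(Lemma~\ref{lem:surgery}). A large disturbance of unknown sign can then be
turned into a collision, again at a polynomial cost (Lemma~\ref{lem:sign}).

\subsection{Effect of a single packet}

The \emph{innovation} of packet $(i,k)$ is
\[
X(i,k)\triangleq u_i(kT)-\hat u_i(kT^-).
\]
It depends only on packets of links at most $i$ that are sent before time
$kT$. We also use the excess length $q_i\triangleq y_2+\cdots+y_i$, which
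equals $p_1-p_i$ up to a constant.

Let $F$ be one of $u_i(t)$, $y_i(t)$, $q_i(t)$, or $X(i,k)$, with $t=kT$ in
the last case. We call $F$ a \emph{signal of vehicle $i$ at time $t$}. We
write $\partial_wF$ for the change in $F$ caused by an impulse at packet $w$,
with the loss pattern kept fixed, and we set
$G(w,z)\triangleq\partial_wX(z)$. The response $\partial_wF$ depends only on
packets that are sent later than $w$, on the link of $w$ or behind it. For
links $m\ge2$, its distribution is invariant under shifts of the link and time
indices.

The superscript $[m]$ refers to the pattern in which links $1,\ldots,m$ are
unchanged and all other packets are delivered. The superscript $0$ refers to
the pattern with no losses. The following bounds are proved in the Appendix.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item For every pattern,
$\|u_i\|_\infty\le C(1+\max_{j<i}\|u_j\|_\infty)$ and
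$|X(i,k)|\le2\|u_i\|_\infty\le C^i$. If $z$ lies $j$ links behind $w$, then
$|G(w,z)|\le C^{j+1}$.
\item $\EE|X(i,k)|\le C^ie^{-ck}$ and $\EE|\dot y_i(t)|\le C^ie^{-ct}$.
\item Let $w=(m,k)$, and let $F$ be a signal of vehicle $i=m+j$ at time
$kT+t$, where $j,t\ge0$. Then $|F^0|\le Ci^C$ and
\[
|\partial^0_wF|\le\min\{C(1+j)^C,\ C^{j+1}e^{-ct}\}.
\]
In particular, the sum of $|\partial_w^0F|$ over all packets $w$ of link $m$
is at most $C(1+j)^C$. If $m\ge2$, then also
$|\partial^0_wF|\le e^{C(t+1)-j}$.
\item For every pattern and every $i\ge2$, we have
$\sum_k|X^{[1]}(i,k)|\le Ci^C$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:identities}
For every signal $F$ and every pattern,
\begin{align}
F|_{l_w=0}-F|_{l_w=1}&=X(w)\,\partial_wF,\label{eq:flip}\\
F&=F^0-\sum_wl_wX(w)\,\partial^0_wF,\label{eq:last}\\
X(z)&=X^{[m]}(z)-\sum_{w\text{ on links}>m}l_wX^{[m]}(w)\,G(w,z).
\label{eq:first}
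\end{align}
If $w$ is sent later than $o$, then \eqref{eq:flip} also holds with $F$ and
$X(w)$ replaced by $\partial_oF$ and $G(o,w)$.
\end{lemma}

\begin{proof}
Losing $w$ has the same effect as delivering it and then applying an impulse
of size $-X(w)$. By linearity, this gives \eqref{eq:flip}, its version for
impulse responses, and \eqref{eq:last}. For \eqref{eq:first}, start from the
pattern $[m]$ and switch on the finitely many missing losses that can affect
$X(z)$, from the latest to the earliest. When $w$ is switched on, the earlier
packets are still as in $[m]$ and the later ones have their actual values. By
\eqref{eq:flip}, the change in $X(z)$ is $-X^{[m]}(w)G(w,z)$.
\end{proof}

We measure the size of the disturbance on the first $m$ links by
\[
M_m\triangleq\max\Big\{1,\ \sup_{i\le m,\,k\ge0}|X(i,k)|\Big\}.
\]
By \eqref{eq:last} and Lemma~\ref{lem:basic}(c), there is a constant $C_0$
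such that all signals of the first $n$ vehicles satisfy
\begin{equation}
|F^{[m]}|\le n^{C_0}M_m,\qquad\text{and in particular}\qquad
\max_{2\le i\le n}\|y_i\|_\infty\le n^{C_0}M_{n-1}.
\label{eq:coast}
\end{equation}
We fix a constant $A_0$ such that $M_1\le A_0$ for all patterns. An innovation
larger than $A_0$ can occur only on a link $m\ge2$.

\subsection{Concatenation of amplifying patterns}

For a packet $w$ on a link at least $2$, and for $m\ge0$, $1\le k\le\infty$,
and $R>0$, define
\[
\pi(m,k,R)\triangleq
\PP\big[\,|G(w,z)|>R\text{ for some }z\in w+[0,m]\times[0,k]\,\big].
\]
This probability does not depend on $w$. Since $G(w,w+(0,1))=-1$, it equals
$1$ for $R<1$. From now on, \emph{first} and \emph{preceding} refer to the
order of packets by link and, within each link, by time.

\begin{lemma}\label{lem:glue}
Let $Z$ be either $X$ or $G(o,\cdot)$, let $\mathcal V$ be a set of packets on
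links at least $2$, and let $A>0$. Let $w^*$ be the first packet in
$\mathcal V$ with $|Z(w^*)|>A$, if there is one. With probability at least
\[
\varpi\,\pi(m,k,R)\,\PP[w^*\text{ exists}],
\]
the packet $w^*$ exists and $|Z(z)|>AR/2$ for some
$z\in w^*+[0,m]\times[0,k]$.
\end{lemma}

\begin{proof}
Fix $w\in\mathcal V$. The event $\{w^*=w\}$ is determined by the packets
preceding $w$. The event that defines $\pi(m,k,R)$ at $w$ is determined by the
packets following $w$. These two events and $l_w$ are independent. When both
events occur, Lemma~\ref{lem:identities} shows that the two values of $l_w$
give values of $Z(z)$ that differ by more than $AR$, for some $z$ in the box.
At least one of them has modulus greater than $AR/2$, and it is chosen with
conditional probability at least $\varpi$. Summing over $w$ completes the
proof.
\end{proof}

\begin{lemma}\label{lem:rate}
There is a number $\rho\in[0,\infty)$ with the following properties.
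\begin{enumerate}[label=(\alph*)]
\item $W_n\le n^Ce^{\rho n}$.
\item For each $\rho'\in(0,\rho)$, there is a constant $C$ such that
$\pi(m,Cm,e^{\rho'm})\ge e^{-Cm}$ for all large $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying Lemma~\ref{lem:glue} to $Z=G(o,\cdot)$ gives
\begin{equation}
\pi(m+m',k+k',RR'/2)\ge\varpi\,\pi(m,k,R)\,\pi(m',k',R').
\label{eq:super}
\end{equation}
Let $g_m=\sup\{R:\pi(m,\infty,R)>0\}$. This is the largest gain over $m$ links
among all patterns, and $1\le g_m\le C^{m+1}$. By \eqref{eq:super}, the
sequence $g_m/2$ is supermultiplicative. By Fekete's lemma,
$m^{-1}\log(g_m/2)$ converges to its supremum, which we call $\rho$. In
particular, $g_m\le2e^{\rho m}$.

Identity \eqref{eq:first} with $m=1$ and Lemma~\ref{lem:basic}(d) now give
$M_{n-1}\le n^Ce^{\rho n}$ for all patterns. Together with \eqref{eq:coast},
this proves (a).

For (b), choose $\rho''\in(\rho',\rho)$ and finite $m',k'\ge1$ such that
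$\pi_0\triangleq\pi(m',k',2e^{\rho''m'})>0$. By \eqref{eq:super}, we have
$\pi(jm',jk',2e^{\rho''jm'})\ge(\varpi\pi_0)^j$ for all $j\ge1$. It remains to
take $j=\lfloor m/m'\rfloor$.
\end{proof}

\subsection{Improving one short stretch of the platoon}

The next lemma gains a polynomial factor in size. It also leaves a logarithmic
number of vehicles unused, which we will need afterward.

\begin{lemma}\label{lem:surgery}
Suppose that $\rho\ge\eta>0$ and that $\PP[M_{m_0}>A_0]>0$ for some $m_0$. Fix
$B\ge1$, and put $n'=n-1-\lceil B\log n\rceil$. For all large $n$ and all $A$
with $A_0\le A\le n^Be^{(\rho-\eta)n}$,
\[
\PP[M_{n'}>n^BA]\ge\max\big\{e^{-Cn},\ n^{-C}\,\PP[M_{n-1}>A]\big\}.
\]
\end{lemma}

\begin{proof}
Put $\rho_1=\rho-\eta/2$ and $\rho_2=\rho-\eta/4$. Start from the event
$\{M_{m_0}>A_0\}$, and apply Lemma~\ref{lem:glue} with the gain
$e^{\rho_2(n'-m_0)}$ provided by Lemma~\ref{lem:rate}(b). For large $n$, this
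gives the bound $e^{-Cn}$.

Let $\mathcal E$ be the event that $|X(i,k)|>A$ for some $i\le n-1$ and
$k\le n^2$. By Lemma~\ref{lem:basic}(b),
\[
\PP[M_{n-1}>A]\le\PP[\mathcal E]+C^ne^{-cn^2}.
\]
For large $n$, the last term is smaller than the bound just proved. It is
therefore enough to compare $\PP[M_{n'}>n^BA]$ with $\PP[\mathcal E]$.

\emph{Cutting.} Let $b=\lceil B_1\log n\rceil$, where $B_1\ge2B$ will be
chosen below. Set $m_j=m_0+jb$ for
$0\le j\le j_*\triangleq\lfloor(n-1-m_0)/b\rfloor$. The numbers
$\xi_j=\min\{M_{m_j},A\}$ lie in $[1,A]$, and $A\le e^{\rho_1bj_*}$ for large
$n$. Hence, for each pattern, there is an index $j<j_*$ with
\begin{equation}
\xi_{j+1}\le e^{\rho_1b}\xi_j.\label{eq:slow}
\end{equation}

Let $\Gamma_j$ be the maximum of $1$ and of $|G(w,z)|$ over all packets $w,z$
on links $m_{j+1}+1,\ldots,n-1$ with time index at most $n^2$. On
$\mathcal E$, we have
\begin{equation}
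A\le n^{C_1}\xi_{j+1}\Gamma_j,\label{eq:rest}
\end{equation}
where $C_1$ does not depend on $B_1$. Indeed, this is trivial if
$\xi_{j+1}=A$. Otherwise, it follows from \eqref{eq:first} with $m=m_{j+1}$
and \eqref{eq:coast}, because the sum has at most $n^3$ terms.

By \eqref{eq:slow} and \eqref{eq:rest}, on $\mathcal E$ there is an index $j$
such that
\[
M_{m_j}\Gamma_j\ge A'\triangleq An^{-C_1}e^{-\rho_1b}.
\]
Choose a power of two $a\ge1/2$ with $a<M_{m_j}\le2a$. Then
$\Gamma_j>A'/(4a)$. By Lemma~\ref{lem:basic}(a), there are $O(n^2)$ possible
pairs $(j,a)$. The variables $M_{m_j}$ and $\Gamma_j$ depend on disjoint sets
of links and are thus independent. A union bound over $(j,a)$ and over the
packet $w$ in the definition of $\Gamma_j$ shows that, for some deterministic
pair $(j,a)$,
\begin{equation}
\PP[\mathcal E]\le n^C\,\PP[M_{m_j}>a]\;
\pi\big(n-1-m_{j+1},\infty,A'/(4a)\big).
\label{eq:cut}
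\end{equation}

\emph{Reconnecting.} The probability that $|X|>a$ somewhere on links
$2,\ldots,m_j$ is at least $c\,\PP[M_{m_j}>a]$. For $a\ge A_0$ the two events
coincide, and for $a<A_0$ we use $\PP[M_{m_0}>A_0]>0$. We now apply
Lemma~\ref{lem:glue} twice, with $Z=X$.

The first application uses $b'=b-\lceil B\log n\rceil$ links and the gain
$e^{\rho_2b'}$. By Lemma~\ref{lem:rate}(b), it costs a factor $n^{-C}$ in
probability. The second uses the last factor in \eqref{eq:cut}. The last link
used is $m_j+b'+(n-1-m_{j+1})=n'$. By \eqref{eq:cut}, with probability at
least $n^{-C}\PP[\mathcal E]$ we obtain
\[
M_{n'}>\frac14\,a\,e^{\rho_2b'}\frac{A'}{4a}
=\frac{A}{16\,n^{C_1}}
\exp\Big(\frac{\eta b}{4}-\rho_2\lceil B\log n\rceil\Big).
\]
For $B_1$ large enough, the right-hand side is at least $n^BA$, which
completes the proof.
\end{proof}

\subsection{From a large disturbance to a collision}

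A large disturbance might only widen the gaps. To rule this out, we displace
one vehicle by a large amount before the disturbance reaches a vehicle some
way behind it. The vehicles on one side of the displaced one must then be
compressed.

\begin{lemma}\label{lem:sign}
Suppose that $\rho>0$. There is a constant $B_0$ such that, for all large $n$,
all $n'\le n-B_0\log n$, and all $A\ge A_0$,
\[
P_n(A)\ge n^{-C}\,\PP[M_{n'}>A].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: making the disturbance dominate its past.}
Let $m_1\ge2$ be the first link on which $|X|>A$. Put $A_1=n^{C_0}A$, and let
$w=(m,k)$ be the first packet with $|X(w)|>A_1$. By Lemma~\ref{lem:rate}(b),
there is an integer $b$ with $\log n\le b\le C\log n$ and
$\pi(b,\infty,2n^{C_0})\ge n^{-C}$. By Lemma~\ref{lem:glue}, the event
\[
\mathcal F\triangleq\{m_1\le n',\ w\text{ exists},\ m\le m_1+b\}
\]
has probability at least $n^{-C}\PP[M_{n'}>A]$. We choose $B_0$ so that
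$n'+2b\le n$.

Call the packets preceding $w$ \emph{old}, and all others \emph{new}. For each
possible value of $w$, the event that $\mathcal F$ occurs with this value is
determined by the old packets. We condition on this value and on the old
packets. The new packets keep their original distribution.

Let a tilde denote the trajectory in which all new packets are delivered.
Apply \eqref{eq:last} to it. By \eqref{eq:coast}, the lossless term and the
links before $m_1$ together contribute at most $n^{C_0}A=A_1$. The other old
packets lie on at most $b+1$ links and have $|X|\le A_1$. Hence
Lemma~\ref{lem:basic}(c) gives
\begin{equation}
\|\tilde u_i\|_\infty,\ \|\tilde q_i\|_\infty\le\sigma A_1
\quad\text{for } 1\le i\le m+b,\qquad\sigma\triangleq(\log n)^C.
\label{eq:tilde}
\end{equation}
Vehicles $i\le m$ are not affected by new packets. By
Lemma~\ref{lem:basic}(a), it follows that, whatever happens to the new
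packets,
\begin{equation}
\|q_m\|_\infty\le\sigma A_1,\qquad
\sup_{k'}|X(m+j,k')|\le C^{j+1}\sigma A_1\quad\text{for } j\ge0.
\label{eq:crude}
\end{equation}

\emph{Step 2: a small pattern that displaces one vehicle.}
For a large integer $L$, let $\mathcal R_1=w+[0,L]\times[1,L]$. We claim that
there are a pattern on $\mathcal R_1$, a vehicle $i^*\in(m,m+L]$, and a time
$t^*\in[kT,(k+L+1)T)$ such that
\begin{equation}
|\partial_wq_{i^*}(t^*)|\ge e^{cL}.\label{eq:push}
\end{equation}
The left-hand side depends only on the packets in $\mathcal R_1$.

By Lemma~\ref{lem:rate}(b), some pattern gives $|G(w,z)|\ge e^{c'L}$ at a
packet $z\in w+[0,L-\bar m]\times[1,L]$, where $c'>0$. Since $\rho>0$, not all
weights $\beta_j$ vanish. Let $j$ be the least index with $\beta_j\ne0$. An
impulse at $z$ moves the vehicle $j$ places behind its sender during the first
communication interval, by an amount that does not depend on the pattern.
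Thus, $|\partial_zq_{i^*}(t^*)|$ is a positive constant for this vehicle $i^*$
and a suitable time $t^*$. By Lemma~\ref{lem:identities}, one of the two
values of $l_z$ gives \eqref{eq:push}.

\emph{Step 3: keeping a vehicle further back in place.}
Let $\Lambda\ge2$ and $\Lambda'$ be large integer constants, and put
$i_1=m+\Lambda L$. We will choose $L$ so that $\Lambda L\le b$. Let
$\mathcal R$ be the set of new packets in
\[
[m,i_1]\times[k-\Lambda'L,\ k+L].
\]
Prescribe the pattern of Step 2 on $\mathcal R_1$, and prescribe delivery of
all other packets in $\mathcal R\setminus\{w\}$. By \eqref{eq:last},
\[
q_{i_1}(t^*)-\tilde q_{i_1}(t^*)
=-\sum_{z\text{ new}}l_zX(z)\,\partial^0_zq_{i_1}(t^*).
\]

Only two kinds of terms can be nonzero. The first kind has
$z\in\mathcal R_1\cup\{w\}$. These packets lie at least $(\Lambda-1)L$ links
ahead of vehicle $i_1$. By \eqref{eq:crude} and the last bound of
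Lemma~\ref{lem:basic}(c), their total contribution is at most
\[
(L+1)^2\,C^{L+1}\sigma A_1\,e^{C(L+1)-(\Lambda-1)L}.
\]
The second kind has time index less than $k-\Lambda'L$. By \eqref{eq:crude}
and the exponential decay in Lemma~\ref{lem:basic}(c), their total
contribution is at most
\[
\Lambda L\,C^{2\Lambda L+2}\sigma A_1\,e^{-c\Lambda'L}.
\]
We choose first $\Lambda$ and then $\Lambda'$ so that both bounds are at most
$\sigma A_1$ for all $L\ge1$. By \eqref{eq:tilde},
\begin{equation}
|q_{i_1}(t^*)|\le3\sigma A_1,\label{eq:anchor}
\end{equation}
for both values of $l_w$ and for all values of the packets not prescribed.

\emph{Step 4: the collision.}
By \eqref{eq:flip} and \eqref{eq:push}, at least one value of $l_w$ gives
\begin{equation}
|q_{i^*}(t^*)|\ge e^{cL}A_1/2.\label{eq:large}
\end{equation}
Suppose that $y_i(t^*)\ge-A$ for all $m<i\le i_1$. Then
\[
q_m(t^*)-\Lambda LA\le q_{i^*}(t^*)\le q_{i_1}(t^*)+\Lambda LA.
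\]
By \eqref{eq:crude} and \eqref{eq:anchor}, this implies
$|q_{i^*}(t^*)|\le(3\sigma+\Lambda L)A_1$. This contradicts \eqref{eq:large}
when $L=\lceil C\log\log n\rceil$ with $C$ large enough. For this choice and
large $n$, we have $\Lambda L\le b$ and $i_1\le n$. Hence $D_n>A$.

The prescribed values and a suitable value of $l_w$ occur with conditional
probability at least $\varpi^{|\mathcal R|}\ge e^{-CL^2}\ge1/n$. Multiplying
by $\PP[\mathcal F]$ completes the proof.
\end{proof}

We are now ready to bound the ratio that governs the cost of the simulation.

\begin{theorem}\label{thm:ratio}
Consider the platoon \eqref{eq:vehicle}--\eqref{eq:topology} under
Assumption~\ref{as:nominal}, and fix $\eta,B>0$. There is a constant $C$ such
that, for all $n\ge2$ and all $r$ with $0<r\le e^{-\eta n}W_n$,
\begin{equation}
P_n(r)\ge e^{-Cn}\qquad\text{and}\qquad
\PP\Big[\max_{2\le i\le n}\|y_i\|_\infty>\frac r{n^B}\Big]\le n^CP_n(r).
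\label{eq:ratio}
\end{equation}
\end{theorem}

\begin{proof}
We may suppose that $W_{n_0}>0$ for some $n_0$, since otherwise there is
nothing to prove. For each fixed $n$ with $W_n>0$, we have
$P_n(r)\ge P_n(e^{-\eta n}W_n)>0$. It is thus enough to treat large $n$. If
$e^{-\eta n}W_n\to0$, then $P_n(r)\ge P_{n_0}(W_{n_0}/2)>0$ for all large $n$,
and \eqref{eq:ratio} follows.

In the remaining case, Lemma~\ref{lem:rate}(a) gives $\rho\ge\eta$. Moreover,
by \eqref{eq:coast}, some pattern produces an innovation larger than $A_0$.
This event depends on finitely many packets, so $\PP[M_{m_0}>A_0]>0$ for some
$m_0$. Put $A=\max\{A_0,\ rn^{-B-C_0}\}$. Then
\[
\PP\Big[\max_{2\le i\le n}\|y_i\|_\infty>rn^{-B}\Big]
\le C\,\PP[M_{n-1}>A].
\]
For $A>A_0$ this follows from \eqref{eq:coast}, and for $A=A_0$ the last
probability is bounded away from zero.

By Lemma~\ref{lem:rate}(a), we can choose $B'\ge\max\{1,B+C_0,B_0\}$ such that
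$A\le n^{B'}e^{(\rho-\eta)n}$. We apply Lemma~\ref{lem:surgery} with the
constant $B'$, and then Lemma~\ref{lem:sign} at the level $n^{B'}A\ge r$. This
gives
\[
P_n(r)\ge P_n(n^{B'}A)\ge
n^{-C}\max\big\{e^{-Cn},\ \PP[M_{n-1}>A]\big\},
\]
which completes the proof.
\end{proof}

\section{Guaranteed Relative Error for the Collision Probability}
\label{sec:main}

We now combine the two parts. As in \cite{chen}, a distance tolerance $\alpha$
accounts for the finite precision of the simulation.

\begin{theorem}\label{thm:main}
Consider the platoon \eqref{eq:vehicle}--\eqref{eq:topology} with fixed
parameters under Assumption~\ref{as:nominal}, and fix $\eta>0$. There is a
randomized algorithm with the following property. Given $n\ge2$,
$\delta\in(0,1)$, and rational numbers $r,\alpha$ with
\[
0<\alpha\le r/2,\qquad r+\alpha\le e^{-\eta n}W_n,
\]
it returns a number $\hat P$ such that
\begin{equation}
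(1-\delta)\,P_n(r+\alpha)\le\hat P\le(1+\delta)\,P_n(r-\alpha)
\label{eq:main}
\end{equation}
with probability at least $4/5$. It uses a number of bit operations that is
polynomial in $n$, $1/\delta$, and the bit lengths of $r$ and $\alpha$.
\end{theorem}

\begin{proof}
Decreasing $\alpha$ strengthens \eqref{eq:main}, so we may suppose that
$\alpha\le1$.

\emph{Finite horizon.} By Theorem~\ref{thm:ratio}, we have
$P_n(r+\alpha)\ge e^{-Cn}$. Choose
$K=\lceil C(n+\log(1/(\alpha\delta)))\rceil$ with $C$ large enough. By
Lemma~\ref{lem:basic}(b) and Markov's inequality,
\begin{equation}
\PP\Big[\sum_{i=2}^n\int_{KT}^\infty|\dot y_i(t)|\,\mathrm dt
>\frac\alpha2\Big]\le\frac\delta2\,P_n(r+\alpha).
\label{eq:horizon}
\end{equation}

\emph{Linear form.} We lift the state in the manner of \cite{chen}. Its
coordinates are the constant $1$, the variables $v_0,a_0$, the variables
$e_i,v_i,a_i,u_i$ for $1\le i\le n$, and $\hat u_1,\ldots,\hat u_{n-1}$. Thus
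$d=5n+2$. The command $u_0$ enters through the constant coordinate.

We use one step of \eqref{eq:general} for each packet sent before time $KT$,
in chronological order, so that $S=(n-1)K$. The step of the first packet at
time $kT>0$ also contains the flow over the previous interval. After the last
packet at time $kT$, the values $y_i(kT+t)$, $t\in[0,T]$, are linear functions
of the state.

\emph{Rational arithmetic.} The flow matrices and the combined updates at each
communication instant have maximum row sums bounded independently of $n$.
Replace the matrix exponential by its Taylor polynomial, and replace the
values of $u_0$ by rational approximations. A degree and a number of digits of
order $K+\log(d/\alpha)$ suffice to obtain piecewise polynomial outputs
$\bar y_i$ such that, for every pattern,
\begin{equation}
|\bar y_i(t)-y_i(t)|\le\alpha/(2d),\qquad t\in[0,KT].
\label{eq:round}
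\end{equation}

At the last step of each communication instant, let $\|x\|_s$ be the maximum
of $|\bar y_i|$ over $2\le i\le n$ and over the following interval. Let
$\mathcal U_s$ be the set of states for which one of these outputs falls below
$-r$. At the other steps, take the zero seminorm and $\mathcal U_s=\emptyset$.
Membership in $\mathcal U_s$ can be decided exactly in polynomial time by
Sturm sequences. All states and weights are rational numbers of polynomial bit
length.

\emph{Error and cost.} Let $P$ and $Q$ be the probabilities of
Section~\ref{sec:method} for this rational system. By \eqref{eq:horizon} and
\eqref{eq:round},
\begin{equation}
(1-\delta/2)\,P_n(r+\alpha)\le P\le P_n(r-\alpha).\label{eq:sandwich}
\end{equation}
Since $\alpha\le r/2$, the bound \eqref{eq:round} and Theorem~\ref{thm:ratio}
also give
\[
Q\le\PP\Big[\max_{2\le i\le n}\|y_i\|_\infty>\frac{r+\alpha}{6d}\Big]
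\le n^CP_n(r+\alpha)\le2n^CP.
\]
Hence \eqref{eq:N}, with $\delta/2$ in place of $\delta$, holds for a
polynomially large $N$. We run Algorithm~\ref{alg} with this $N$ and stop it
if the list exceeds the size stated in Theorem~\ref{thm:general}. The running
time is polynomial. With probability at least $4/5$, the run is completed and
$|\hat P-P|\le\delta P/2$. Together with \eqref{eq:sandwich}, this proves
\eqref{eq:main}.
\end{proof}

\begin{remark}
The median of $O(\log(1/\epsilon))$ independent runs satisfies \eqref{eq:main}
with probability at least $1-\epsilon$. The algorithm does not use $\rho$,
$W_n$, or the patterns constructed in Section~\ref{sec:amplification}. That
section serves only to bound the required $N$. We have not optimized the
exponent in this bound, and it may be large.
\end{remark}

\section{Application to a Highway Scenario}
\label{sec:example}

In this section, we consider the Predecessor-Following topology. We show how
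to check Assumption~\ref{as:nominal}, and we show that the range of
Theorem~\ref{thm:main} can contain exponentially small probabilities. Put
$\chi(s)=\td s^3+s^2+\kd s+\kp$ and $\Psi(s)=s^2(\td s+1)/\chi(s)$. The radar
and wireless transfer functions from $u_{i-1}$ and $f_i$ to $u_i$ are
\[
\Hr(s)=\frac{1-\Psi(s)}{hs+1},\qquad \Hw(s)=\frac{\Psi(s)}{hs+1}.
\]
Let $\phi(\Omega)=(1-e^{-\jj\Omega T})/(\jj\Omega T)$. For
$|\Omega|\le\pi/T$ and $\mu\in\mathbb Z$, define
$\Omega_\mu=\Omega+2\pi\mu/T$ and
\[
b_\mu=\Hw(\jj\Omega_\mu)\phi(\Omega_\mu),\qquad
\varepsilon(\Omega)=\sum_{\mu\ne0}|b_\mu|,\qquad
\theta=\sup_{|\Omega|\ge\pi/T}|\Hr(\jj\Omega)|
+\sup_{|\Omega|\le\pi/T}\varepsilon(\Omega).
\]

\begin{prop}\label{prop:test}
Consider the Predecessor-Following topology. Suppose that $\theta<1$ and
\begin{equation}
|\Hr(\jj\Omega)+b_0|+\frac{|b_0|\,\varepsilon(\Omega)}{1-\theta}\le1,
\qquad|\Omega|\le\pi/T.\label{eq:test}
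\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{as:nominal} holds.
\item Suppose also that $e_i(0)=0$, that $u_0\not\equiv0$, and that
$0<\rho_0<\log\sup_\Omega|\Hr(\jj\Omega)|$. Then $W_n\ge e^{\rho_0n}$ for all
large $n$. If $p$ is small enough, then also $P_n(r)\le e^{-cn}$ for all large
$n$ and all $r\ge e^{\rho_0n/2}$.
\end{enumerate}
\end{prop}

The proof is given in the Appendix. Now consider the first setting of the
random-loss study in \cite{chen}, namely
\[
\td=1.5,\qquad h=0.6,\qquad T=0.1,\qquad\kp=0.2,\qquad\kd=1.
\]
With $x=\Omega^2$ and $\Delta(x)=0.04/x+0.6-2x+2.25x^2$, we have
\[
\frac{\operatorname{Im}\Psi(\jj\Omega)}{\Omega}=\frac{0.7}{\Delta(x)},\qquad
|\Psi(\jj\Omega)|^2=\frac{x(1+2.25x)}{\Delta(x)}.
\]
These expressions give $\operatorname{Im}\Psi/\Omega\le3$ and
$|\Psi|\le\min\{2.5,\ 3.2|\Omega|\}$. For $\mu\ne0$, we have
$|b_\mu|\le1.001|\Omega|/(h\Omega_\mu^2)$. Since
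$\sum_{\mu\ne0}\Omega_\mu^{-2}\le T^2(1/4-1/\pi^2)$, it follows that
$\varepsilon(\Omega)\le0.0025|\Omega|$ and $\theta\le0.08$.

The left-hand side of \eqref{eq:test} is therefore at most
$|1-\Psi\zeta|/|1+\jj h\Omega|$, for some complex number $\zeta$ within
$0.0028|\Omega|$ of $1-\phi$. We also have $|1-\phi|\le|\Omega|T/2$ and
$|1-\phi-\jj\Omega T/2|\le\Omega^2T^2/6$. Hence
\[
|1-\Psi\zeta|^2\le1+(0.3+0.009+0.018+0.018)\,\Omega^2\le1+h^2\Omega^2.
\]
Thus \eqref{eq:test} holds, and Theorem~\ref{thm:main} applies to these gains
for every fixed rational loss probability, including the value $p=0.8$ used in
\cite{chen}.

Furthermore, $|\Hr(0.7\jj)|>1.9$. For a start with zero spacing errors,
Proposition~\ref{prop:test}(b) gives $W_n\ge1.9^n$ for large $n$. The theorem
then covers all standstill distances up to $1.8^n$, for instance. When $p$ is
small, direct sampling needs exponentially many runs in the upper part of this
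range, while our method needs polynomial time.

\section{Conclusion}
\label{sec:conclusion}

We showed that the collision probability of a linear platoon of identical
vehicles with independent packet losses can be computed with a guaranteed
relative error in polynomial time. The result holds for fixed parameters, when
the lossless platoon amplifies disturbances at most polynomially and the
standstill distance is below the worst-case value by a factor $e^{-\eta n}$.
It rests on a thinning rule that is valid for all linear systems with
independent losses, and on a comparison between collisions and much smaller
excursions.

Several questions remain open. We have no polynomial bound for standstill
distances closer to $W_n$, or one that is uniform as $p$ or $T$ tends to zero.
For the Constant Distance Gap policy and for nonidentical vehicles,
Theorem~\ref{thm:general} and Corollary~\ref{cor:most} apply, but we have not
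proved an analogue of Theorem~\ref{thm:ratio}. The practical speed of the
method has also not been tested numerically.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Equations \eqref{eq:vehicle} and \eqref{eq:control} imply
\begin{equation}
\td\dddot e_i+\ddot e_i+\kd\dot e_i+\kp e_i=u_{i-1}-f_i,\qquad
h\dot v_i+v_i=v_{i-1}-\dot e_i.
\label{eq:error}
\end{equation}
The polynomial $\chi$ is Hurwitz because $\kd>\td\kp>0$. Thus,
$(e_i,\dot e_i,\ddot e_i,u_i,a_i)$ is the state of a fixed exponentially
stable system with inputs $u_{i-1}$ and $f_i$.

(a) We have $\|\hat u_j\|_\infty\le\|u_j\|_\infty$, and the weights in
\eqref{eq:topology} have bounded absolute sum. This gives the first
inequality, and the bound on $X$ follows by induction. The same induction
applies to an impulse response, for which the held value on the first affected
link is bounded by $1$.

(b) Use the norm $\|F\|_*=\sup_te^{ct}\EE|F(t)|$ with a small $c>0$. The
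signal $u_j$ is independent of the packets of link $j$, so
\[
\EE|\hat u_j(kT)|\le\sum_{\nu=0}^k(1-p)p^\nu\,\EE|u_j((k-\nu)T)|.
\]
If $pe^{cT}<1$, this gives $\|\hat u_j\|_*\le C\|u_j\|_*$. By exponential
stability and induction, the norms of $u_i,\hat u_i,e_i,\dot e_i$, and $a_i$
are at most $C^i$. The claims follow, since $\dot y_i=ha_i+\dot e_i$.

(c) The argument for (b), with $p=0$, gives $|X^0(i,k)|\le C^ie^{-ck}$. It
also gives the bound $C^{j+1}e^{-ct}$ for lossless impulse responses. Here the
second equation in \eqref{eq:error} extends the bound to $v_i$, and hence to
$y_i$ and $q_i$.

Assumption~\ref{as:nominal} gives the polynomial bounds for $u_i$ and $X$. By
the first equation in \eqref{eq:error}, they extend to $e_i$ and $\dot e_i$.
The second equation gives
$\|v_i\|_\infty\le\|v_{i-1}\|_\infty+\|\dot e_i\|_\infty$, so they extend to
$v_i$, $y_i$, and $q_i$. To sum over a link, we use the polynomial bound for
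$t\le C(1+j)$ and the exponential bound afterward.

For the last claim, an impulse on link $m\ge2$ does not change $\hat u_1$. All
remaining couplings have bounded range and bounded coefficients. Consider the
supremum over $j\ge0$ of $e^j$ times the size of the change in
$(p_{m+j},v_{m+j},a_{m+j},u_{m+j},\hat u_{m+j})$. It starts at $1$, grows at
most at a fixed exponential rate between communication instants, and grows by
at most a fixed factor at each of them. The claim follows, since the change in
$q_i$ is minus the change in $p_i$.

(d) Let all links other than the first be lossless, and add a unit step to
$\hat u_1$ at a communication instant. The transfer function $\Hw$ from $f_i$
to $u_i$ vanishes at $s=0$. The induction used above therefore bounds the
change in $u_i$ by $C^ie^{-ct}$, where $t$ is the time since the step. The
step is also a sum of lossless impulses, so by (c) this change is at most
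$Ci^C$. For $i\ge2$, the changes in $X(i,k)$ thus have absolute sum over $k$
at most $Ci^C$.

For every pattern, the total variation of $\hat u_1-\hat u_1^0$ is at most
$2\sum_k|X^0(1,k)|\le C$. By the bounds in (c), we also have
$\sum_k|X^0(i,k)|\le Ci^C$. The claim follows by superposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
(a) Let $U_i$ be the Fourier transform of $u_i$. With zero initial conditions
and no losses, the sampling formula gives, for almost every $\Omega$,
\[
U_{i+1}(\Omega_\mu)=\Hr(\jj\Omega_\mu)U_i(\Omega_\mu)
+b_\mu\sum_{\nu\in\mathbb Z}U_i(\Omega_\nu).
\]
Put $\Phi_i=|U_i(\Omega)|$ and $\Sigma_i=\sum_{\mu\ne0}|U_i(\Omega_\mu)|$.
Then
\[
\Phi_{i+1}\le|\Hr+b_0|\,\Phi_i+|b_0|\,\Sigma_i,\qquad
\Sigma_{i+1}\le\varepsilon\,\Phi_i+\theta\,\Sigma_i.
\]
By \eqref{eq:test}, the quantity $\Phi_i+|b_0|\Sigma_i/(1-\theta)$ is
nonincreasing in $i$. Since $\theta<1$, the sum $\Phi_i+\Sigma_i$ is at most a
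constant times its initial value. Integrating over $\Omega$, we see that an
initial signal with an integrable transform produces uniformly bounded signals
$u_i$.

The initial signals caused by the brake, by an impulse, and by the initial
spacing error of one vehicle all have integrable transforms. Indeed, each
transform is $1/(hs+1)$ times a square-integrable function. At most $i$
initial errors affect vehicle $i$, so Assumption~\ref{as:nominal} follows.

(b) The transform $U_1$ is analytic and not identically zero. Choose
$\Omega_*\ne0$ with $U_1(\Omega_*)\ne0$ and
$g\triangleq|\Hr(\jj\Omega_*)|>e^{\rho_0}$. Let all packets be lost, so that
$U_i=\Hr^{i-1}U_1$. The function $\psi_n(t)=y_n(t)-y_n(\infty)$, $t\ge0$,
satisfies $|\psi_n(t)|\le C^ne^{-ct}$, and $y_n(\infty)$ does not depend on
$n$. Integrating both equations in \eqref{eq:error} shows that
$|\int_0^\infty\psi_n|\le Cn$.

On the other hand, $\dot y_n=v_{n-1}-v_n$ has the transform
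$(1-\Hr)\Hr^{n-2}U_1/(s(\td s+1))$. Evaluating it at $\Omega_*$ gives
$\int_0^\infty|\psi_n|\ge cg^n-C$. Hence, for large $n$, the negative part of
$\psi_n$ has integral at least $cg^n$ over $[0,Cn]$. It follows that
$W_n\ge cg^n/n-C\ge e^{\rho_0n}$ for large $n$.

For the last claim, put
$V=\sum_{i<n}\sum_ke^{-\rho_0i/4}\,\EE|X(i,k)|$, which is finite by
Lemma~\ref{lem:basic}(b). The indicator $l_w$ is independent of $X(w)$. Thus,
\eqref{eq:last}, Lemma~\ref{lem:basic}(c), and $\sum_k|X^0(i,k)|\le Ci^C$ give
$V\le C'+pC'V$, where $C'$ depends on neither $n$ nor $p$. If $p\le1/(2C')$,
then $\EE M_{n-1}\le1+2C'e^{\rho_0n/4}$. By \eqref{eq:coast} and Markov's
inequality, $P_n(r)\le n^Ce^{\rho_0n/4}/r$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{chen} Y.~Chen, A.~Cetinkaya, A simulation framework with guaranteed
error bounds for safety and fuel-efficiency analysis of vehicle platoons,
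arXiv:2512.09416 (2025).

\bibitem{dolk} V.~S.~Dolk, J.~Ploeg, W.~P.~M.~H.~Heemels, Event-triggered
control for string-stable vehicle platooning, IEEE Trans. Intell. Transp.
Syst. 18 (2017).

\bibitem{gordon} M.~A.~Gordon, F.~J.~Vargas, A.~A.~Peters, Mean square
stability conditions for platoons with lossy inter-vehicle communication
channels, Automatica 147 (2023).

\bibitem{acciani} F.~Acciani, P.~Frasca, G.~Heijenk, A.~Stoorvogel, Stochastic
string stability of vehicle platoons via cooperative adaptive cruise control
with lossy communication, IEEE Trans. Intell. Transp. Syst. 23 (2022).

\bibitem{maass} A.~I.~Maass, F.~J.~Vargas, A.~A.~Peters, J.~I.~Yuz, Stochastic
$\mathcal L_p$ string stability analysis in predecessor-following platoons
under packet losses, arXiv:2403.11043 (2024).

\bibitem{giordano} G.~Giordano, M.~Segata, F.~Blanchini, R.~Lo~Cigno, The
joint network/control design of platooning algorithms can enforce guaranteed
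safety constraints, Ad Hoc Networks 94 (2019).

\bibitem{somarakis} C.~Somarakis, Y.~Ghaedsharaf, N.~Motee, Risk of collision
and detachment in vehicle platooning: Time-delay-induced limitations and
tradeoffs, IEEE Trans. Automat. Control 65 (2020).

\bibitem{pandey} V.~Pandey, N.~Motee, Entropic value-at-risk for inter-vehicle
collision in platoons: Network- and delay-induced bounds on risk due to
extreme events, arXiv:2605.08015 (2026).

\bibitem{dietrich} E.~Dietrich, H.~Krasowski, V.~Flovik, M.~Arcak, Importance
sampling for statistical certification of viable initial sets,
arXiv:2604.02939 (2026).

\bibitem{warner} H.~Warner et al., Importance sampling and PCA for finding
failures in commercial autonomous vehicles, arXiv:2607.18106 (2026).

\bibitem{blanchet} J.~Blanchet, H.~Lam, B.~Zwart, Efficient rare-event
simulation for perpetuities, Stochastic Process. Appl. 122 (2012).

\bibitem{collamore} J.~F.~Collamore, G.~Diao, A.~N.~Vidyashankar, Rare event
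simulation for processes generated via stochastic fixed point equations, Ann.
Appl. Probab. 24 (2014).

\bibitem{dean} T.~Dean, P.~Dupuis, Splitting for rare event simulation: A
large deviation approach to design and analysis, Stochastic Process. Appl. 119
(2009).

\bibitem{lishi} J.~Li, T.~Shi, A fully polynomial-time approximation scheme
for approximating a sum of random variables, Oper. Res. Lett. 42 (2014).

\bibitem{abate} A.~Abate, J.-P.~Katoen, J.~Lygeros, M.~Prandini, Approximate
model checking of stochastic hybrid systems, Eur. J. Control 16 (2010).

\bibitem{kahn} H.~Kahn, T.~E.~Harris, Estimation of particle transmission by
random sampling, National Bureau of Standards Applied Mathematics Series 12
(1951).

\bibitem{fearnhead} P.~Fearnhead, P.~Clifford, On-line inference for hidden
Markov models via particle filters, J. R. Stat. Soc. Ser. B 65 (2003).

\bibitem{awerbuch} B.~Awerbuch, R.~Kleinberg, Online linear optimization and
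adaptive routing, J. Comput. System Sci. 74 (2008).

\bibitem{agarwal} P.~K.~Agarwal, S.~Har-Peled, H.~Yu, Robust shape fitting via
peeling and grating coresets, Discrete Comput. Geom. 39 (2008).

\bibitem{koutis} I.~Koutis, Simple parallel and distributed algorithms for
spectral graph sparsification, in: Proc. ACM Symposium on Parallelism in
Algorithms and Architectures, 2014.

\bibitem{junk} S.~Junk, H.~Lacoin, The tail distribution of the partition
function for directed polymers in the weak disorder phase, arXiv:2405.04335
(2024).

\end{thebibliography}
\end{document}
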